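# The Price of Decoupling: Gradient Starvation Is Necessary for Worst-Case Margin Learning in High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient starvation occurs when strengthening one singular direction of the training data lowers a model's response to another. Pezeshki et al. exhibited it for cross-entropy in linearized networks and removed it with Spectral Decoupling. We ask how well any remedy can generalize. We allow every learning rule whose parameters lie in the span of the training features, and measure its worst-case error on separable distributions with margin $\gamma$, given $n$ examples in dimension at least $2n^3$. For fixed small $\gamma$ and large $n$, there are three regimes. Cross-entropy with vanishing weight decay has the classical error $O(1/(\gamma^2n))$. If stronger features may not starve weaker ones, the best possible error is $1/(\gamma\sqrt n)$, up to a factor $O(\sqrt{\log n})$. If no feature may starve another, the error stays above $\frac12-O(\sqrt{\gamma\log(1/\gamma)})$ as $n$ grows. Both lower bounds hold even if the forbidden starvation is allowed to shrink a response by any finite factor.

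## 1 Introduction

Paul Horst described a puzzle from the selection of pilots in the Second World War [12]. A verbal test said almost nothing about success in flight training, yet including it with a *negative* weight improved the prediction. The other tests required reading, and the verbal score canceled that contamination. The right weight for one measurement, even its sign, depended on which others were available.

In deep learning, such dependence is usually regarded as a defect. Under the name *gradient starvation* (GS), due to Tachet des Combes et al. [20], it is blamed for reliance on shortcuts. Pezeshki et al. [16] made the notion precise for linearized networks. Features are singular directions of the signed data matrix, and one feature starves another if raising its singular value lowers the other's response. They showed that cross-entropy has this property for two weakly coupled features. They also introduced Spectral Decoupling (SD), a logit penalty that removes the coupling, and conjectured that GS may protect against overfitting when there is no distribution shift.

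Later work compares particular losses and regularizers on particular data models [1, 11, 17]. This leaves room for a better remedy, one that removes GS and keeps the statistical guarantees of cross-entropy. We show that, in the worst case, none exists.

Our results concern linear models whose parameters lie in the span of the training features. The lower bounds assume a small margin $\gamma$, a large sample size $n$, and dimension at least $2n^3$.

- We show that a rule without GS must choose the sign of each response without knowing the other strengths (Lemma 2).
- We deduce that every such rule has worst-case error close to that of random guessing (Thm. 1). No loss function, symmetry or continuity is assumed.
- We show that forbidding only the starvation of weaker features by stronger ones still forces error $\Omega(1/(\gamma\sqrt n))$ (Thm. 2).
- We give a truncated variant of SD that obeys this weaker prohibition and matches the bound up to $O(\sqrt{\log n})$ for large $n$ (Thm. 3).

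Section 2 shows the obstruction on four data points. Section 3 states the results, and Section 4 relates them to earlier work. Complete proofs are in App. B.

## 2 The Need for Starvation: A simple example

Multiply each example by its label, so that a correct prediction is a positive logit. Consider two datasets with four examples and two columns, $[x^+,h]$ and $[x^-,h]$, where

$$h=(1,1,-1,-1)^T,\qquad x^+=(-1,7,3,3)^T,\qquad x^-=(3,3,-1,7)^T.$$

Each dataset has orthogonal columns, and the weights $(1,\pm2)$ separate $[x^\pm,h]$. Rows 1 and 3 show that every separator puts positive weight on $h$ in the first dataset and negative weight in the second.

Now give each example a private coordinate that never recurs at test time. The Gram matrices become $x^\pm(x^\pm)^T+hh^T+I$. Both have eigenvalues $69,5,1,1$, with $5$ belonging to $h$. Raising the two unit eigenvalues to $69$ turns both into the same matrix, $69I-16hh^T$.

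A rule that works from the Gram matrix has a single response to $h$ at this common endpoint. If it chose the correct sign on both original datasets, then along one of the two paths the response fell to zero or changed sign. That is starvation.

### 2.1 Consequences of the example

**The loss is irrelevant.** The argument compares the outputs of a rule and ignores how they were computed.

**Partial remedies are also affected.** Only signs matter, so the argument applies to a rule that lets responses shrink but never vanish.

**Sampling is the main difficulty.** The two datasets share a singular pair exactly. In an i.i.d. sample, singular vectors mix slightly, and an arbitrary rule could decode the correct sign from that mixing. Our proofs randomize the distribution so that samples from conflicting tasks can still share a singular pair exactly.

## 3 Theoretical Results

### 3.1 Problem Setup and Definitions

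As in [16], the model is linear in a fixed feature map $\phi(x)\in\mathbb R^m$, and the labels are $y=\pm1$. Write $a=y\phi(x)$ for a signed example. The rows of $A\in\mathbb R^{n\times m}$ are $n$ signed examples; this is the matrix $\mathbf Y\boldsymbol\Phi_0$ of [16].

A distribution $\mathcal D$ has *margin $\gamma$* if, for some unit vector $w$, almost surely $\|a\|\le1$ and $\langle w,a\rangle\ge\gamma$. Ties are broken at random, so

$$\operatorname{err}_{\mathcal D}(\theta)=\Pr[\langle\theta,a\rangle<0]+\tfrac12\Pr[\langle\theta,a\rangle=0].$$

**Definition 1 (Learning rule).** A learning rule is a measurable map $A\mapsto\theta(A)$ with $\theta(A)$ in the row space of $A$. It may also use the labels and a random seed, which are held fixed whenever two matrices are compared. Its worst-case error is

$$\operatorname{Err}_\gamma(\theta)=\sup_{\mathcal D\text{ with margin }\gamma}\ \mathbb E_{A\sim\mathcal D^n}\operatorname{err}_{\mathcal D}(\theta(A)).$$

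The row-space condition holds for gradient descent from zero and for training with weight decay. In a singular value decomposition (SVD) $A=\sum_ls_lu_lv_l^T$, feature $j$ has *strength* $s_j$ and *response* $z_j(A)=u_j^TA\theta(A)$ [16, Def. 1].

**Definition 2 (Starvation and extinction).** Take any SVD of a matrix $A$ of rank $n$. Let $i\ne j$ and $A'=A+tu_iv_i^T$ with $t>0$, and suppose $z_j(A)>0$.

- Feature $i$ **starves** feature $j$ if $z_j(A')<z_j(A)$.
- It **extinguishes** feature $j$ if $z_j(A')\le0$.
- It does so **from above** if $s_i>s_j$.

This is the finite-difference form of [16, Def. 2]. An SVD fixes $(u_j,v_j)$ only up to sign, and we orient the pair so that the response is positive. Starvation from above is the case treated in [16, Thm. 2].

A rule that never starves also never extinguishes. SD is such a rule, as are ridge regression and all spectral filters (App. A).

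Our benchmark is the maximum-margin rule. It is the limiting direction of cross-entropy training as weight decay vanishes [18], and of unregularized gradient descent [19]. The leave-one-out bound for optimal hyperplanes through the origin [22, Ch. 10] gives it $\operatorname{Err}_\gamma\le1/(\gamma^2(n+1))$.

### 3.2 Sign Rigidity

We build hard instances in $\mathbb R^d$, add private coordinates, and rotate at random. For $B\in\mathbb R^{n\times d}$ and $\Pi\in\mathbb R^{n\times m}$ with orthonormal rows, set

$$K=\tfrac12(BB^T+I),\qquad A=K^{1/2}\Pi,\qquad \theta(A)=A^T\alpha,\qquad \vartheta(B)=B^T\alpha. \tag{1}$$

The third equation defines $\alpha$ uniquely. We call $\vartheta(B)$ the *induced classifier*.

**Lemma 1 (Reduction).** *Let $m\ge d+n^3$, and let $\mathcal D$ have margin $\sqrt2\gamma$ in $\mathbb R^d$. If $B\sim\mathcal D^n$ and $\Pi$ is independent and uniformly distributed, then*

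$$\operatorname{Err}_\gamma(\theta)\ge(1-1/n)\,\mathbb E\operatorname{err}_{\mathcal D}(\vartheta(B)).$$

**Lemma 2 (Sign rigidity).** *Fix $\Pi$. Let $B$ and $B'$ share a left singular vector $u$ with the same singular value $s>0$. Let $E\subset u^\perp$ be a subspace invariant under $BB^T$ and $B'B'^T$, and suppose these matrices agree on $E^\perp$. If the rule never extinguishes, then*

$$\big(u^TB\vartheta(B)\big)\big(u^TB'\vartheta(B')\big)\ge0.$$

*If all eigenvalues of both matrices on $E$ exceed $s^2$, it suffices that the rule never extinguishes from above.*

The choice $E=u^\perp$ always satisfies the hypotheses of the first statement.

### 3.3 The Starvation-Free Regime

**Theorem 1 (No learning without starvation).** *Let $0<\gamma\le1/60$, and let $k$ be the largest integer with $15k4^k\le1/\gamma$. For every $\delta>0$ there is $n_0(\gamma,\delta)$ such that, for $n\ge n_0$ and $m\ge2n^3$, every learning rule that never extinguishes satisfies*

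$$\operatorname{Err}_\gamma(\theta)\ge\tfrac12(1-2^{-k})^3-\delta.$$

The main term is always at least $1/16$, and it equals $\frac12-O(\sqrt{\gamma\log(1/\gamma)})$. The rule $\theta=0$ has error $1/2$, so the bound is sharp as $\gamma\to0$.

The proof hides $k$ signs in one further feature. A single wrong sign costs almost half of the test examples. By Lemma 2, the rule can do essentially no better than guess all $k$ signs.

### 3.4 Forbidding Starvation from Above

The example in Section 2 strengthened weak features. One might therefore hope that it is harmless to forbid only starvation from above. This restriction also has a price.

**Theorem 2 (Square-root barrier).** *There are absolute constants $c,C>0$ with the following property. If $0<\gamma\le1/108$, $n\ge C/\gamma^2$ and $m\ge2n^3$, then every learning rule that never extinguishes from above satisfies*

$$\operatorname{Err}_\gamma(\theta)\ge\frac{c}{\gamma\sqrt n}.$$

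For constant $\gamma$, the hard distribution has a minority group of mass about $n^{-1/2}$ that needs one weak feature. About $\sqrt n$ stronger features can fit the observed minority examples under either sign of the weak feature. Their strengths single out the combination that generalizes, and Lemma 2 prevents the rule from using that information to choose the sign.

### 3.5 Truncated Decoupling

To meet the barrier, we keep the logit penalty of SD, discard the weak features, and use the squared hinge loss. Let $\tau=\gamma\sqrt{n\log n}$ and $E_\tau=\operatorname{span}\{u_j:s_j^2>\tau\}$. With $A^\dagger$ the pseudoinverse, define

$$f=\operatorname*{arg\,min}_{f'\in E_\tau}\ \sum_{t=1}^n(1-f'_t)_+^2+\frac\tau n\|f'\|^2,\qquad \theta(A)=A^\dagger f. \tag{2}$$

**Theorem 3 (Matching upper bound).** *Under rule (2), increasing $s_i$ leaves $z_j$ unchanged whenever $s_i>s_j$. For an absolute constant $C$ and all $n\ge2$, $m\ge1$ and $0<\gamma\le1$,*

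$$\operatorname{Err}_\gamma(\theta)\le C\left(\frac{\sqrt{\log n}}{\gamma\sqrt n}+\frac{\log n}{\gamma^4n}\right).$$

The first term dominates once $n\ge\gamma^{-6}\log n$. For fixed $\gamma\le1/108$, large $n$ and $m\ge2n^3$, we obtain the following picture.

| Starvation permitted | Best worst-case error |
|---|---|
| Any | $O(1/(\gamma^2n))$, classical |
| None from above | $\widetilde\Theta(1/(\gamma\sqrt n))$, Thms. 2 and 3 |
| None | $\frac12-O(\sqrt{\gamma\log(1/\gamma)})$, Thm. 1 |

## 4 Related Work and Discussion

**On remedies for starvation.** The closest work is [16], whose model and notion of starvation we use. Puli et al. [17] give a linear task on which the maximum-margin classifier uses a shortcut and uniform-margin classifiers do not. They interpret SD as one of several losses that promote uniform margins. Beck et al. [1] relate logit penalties to Fisher's discriminant and map where they help or hurt in a signal-plus-noise model. Hong et al. [11] show that regularizers aimed at shortcuts can also suppress causal features. These results concern specified objectives. To our knowledge, Thms. 1 and 2 are the first lower bounds that follow from the absence of GS itself.

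**On the choice of loss.** Ben-David et al. [2] bound the misclassification guarantees of convex surrogates in the presence of margin errors. Our distributions have no margin errors, and our rules need not minimize anything. Muthukumar et al. [15] show that the maximum-margin and minimum-norm interpolating solutions coincide in some overparameterized models. The latter solution is SD up to scale, so decoupling can be free on particular distributions.

**On lower bounds for classes of algorithms.** Rotation-invariant algorithms, and algorithms that predict with a combination of the examples, are known to be poor at learning sparse targets [6, 7, 10]. Those classes contain the maximum-margin rule, whereas our separations occur inside the row-space class. The symmetrization in Lemma 1 is in the spirit of that literature. The idea of pricing a monotonicity requirement has a precedent in cross-monotonic cost sharing [13].

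**On spectral truncation.** Minimizing a hinge loss over leading kernel principal components is the Kernel Projection Machine [3], and rule (2) is a variant of it. Our analysis combines matrix concentration [21], the Davis–Kahan argument [5], and PAC-Bayesian margin bounds [4, 14]. What is new is that this variant avoids starvation from above and is nearly optimal among all rules that do.

**On the scope of the results.** The theorems give a worst-case form of the conjecture that GS aids in-distribution generalization. They do not conflict with the reported benefits of SD under distribution shift. The supremum ranges over all feature distributions with a margin, and we do not claim that a prescribed deep architecture realizes the hard ones. The prohibitions apply at every matrix of rank $n$, as the guarantee for SD does. Rules that avoid starvation only near typical samples are not covered.

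## 5 Conclusion

For high-dimensional linear models trained in the span of their data, gradient starvation is necessary for worst-case margin learning. At small margins, removing it entirely leaves error near chance. Removing it only from above changes the best rate from $1/n$ to $n^{-1/2}$, up to a factor $\sqrt{\log n}$ that we leave open. A remedy that keeps the guarantee of cross-entropy must sometimes let a stronger feature extinguish a weaker one.

## A Further discussions

**On rules that never starve.** Suppose the objective is a sum of per-example losses, each with a unique minimizing logit that depends only on the label. This covers SD, its class-dependent variant in [16], and label smoothing. If $A$ has rank $n$, the row-space minimizer attains all these logits. Its responses therefore do not depend on the strengths. A spectral filter, such as ridge regression, has $z_j=F(s_j)u_j^T\mathbf 1$ for a fixed function $F$, so it never starves either.

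**On the derivative definition.** Suppose a rule is continuous on matrices of rank $n$ and differentiable where the strengths are distinct. Suppose also that $z_j\,\partial z_j/\partial(s_i^2)\ge0$ at those points for all $i\ne j$.

Fix the singular vectors. If the strengths other than $s_i$ are distinct, then $z_j^2$ is continuous in $s_i$ and has a nonnegative derivative outside a finite set. Hence it is nondecreasing. Taking limits extends this to tied strengths. By continuity, a positive response stays positive and does not decrease, so the rule never starves. The same argument works on the region $s_i>s_j$. For such rules, our lower bounds thus hold under the derivative definition of [16], imposed only where the strengths are distinct.

**On the dimension.** Some assumption of high dimension is needed. If $m\ll n$, a rule can choose separating logits using only the column space of $A$. Its responses ignore the strengths, and it learns by the VC bound. We have not optimized the threshold $2n^3$.

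## B Proofs of the Theorems and Lemmas

Notation introduced within a proof is local to that proof. Unmarked matrix norms are operator norms.

### B.1 Lemma 1: Reduction

Let $Q$ be a Haar-random orthogonal $m\times m$ matrix. Draw $b\sim\mathcal D$ and an independent uniform tag $\iota\in\{1,\dots,m-d\}$, and set $a=Q^T(b,e_\iota)/\sqrt2$. Draw an independent uniform label $y$ and put $\phi=ya$. For each $Q$, this distribution has margin $\gamma$. The labels are independent of the signed examples, so from now on we treat them as part of the seed.

The $n$ training tags and the test tag are distinct with probability at least $1-\binom{n+1}2/n^3\ge1-1/n$. Condition on distinct tags. Then $AA^T=K$. By Haar invariance, $\Pi=K^{-1/2}A$ is uniform and independent of $B$ and the test point $b$. The test logit is

$$\alpha^TAa=\tfrac12\alpha^TBb=\tfrac12\langle\vartheta(B),b\rangle.$$

Averaging over $Q$ proves the lemma. ∎

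### B.2 Lemma 2: Sign Rigidity

With the notation of (1),

$$u^TA\theta(A)=\tfrac12(s^2+1)\,u^T\alpha,\qquad u^TB\vartheta(B)=s^2\,u^T\alpha.$$

These have the same sign, so it suffices to compare the responses at $A$ and at $A'=K'^{1/2}\Pi$.

Choose an orthonormal eigenbasis $(u_l)$ of $K$ that contains $u$ and a basis of $E$. Together with $v_l=\Pi^Tu_l$, it gives an SVD of $A$. Let $L$ exceed every strength of $A$ and $A'$. Raise the strengths belonging to $E$ to $L$, one at a time. Writing $P_E$ for the orthogonal projection onto $E$, we arrive at

$$\big(K^{1/2}P_{E^\perp}+LP_E\big)\Pi.$$

The same procedure applied to $A'$ ends at the same matrix.

Without extinction, a positive response to $u$ stays positive at every step. Reversing the sign of $u$ shows that a negative response stays negative. The two initial responses therefore cannot have opposite signs. Under the additional hypothesis, every feature that we raise is already stronger than $u$, so only extinction from above matters. ∎

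### B.3 Theorem 1: No Learning Without Starvation

**Step 1: The base distributions.** Let $M=2^k$ and $\sigma\in\{\pm1\}^k$. Draw $g$ uniformly from $\{\pm2,\pm6,\dots,\pm(2M-2)\}^k$. Each coordinate takes $M$ values, spaced $4$ apart. Put $b=(x,g_1,2g_2,\dots,kg_k)$, with coordinates numbered $0,\dots,k$, where

$$x=\begin{cases}1-\langle\sigma,g\rangle&\text{with probability }1-1/M\quad\text{(main atoms)},\\ 2kM^2+(M-1)\langle\sigma,g\rangle&\text{with probability }1/M.\end{cases}$$

There are $T=2M^k$ atoms, and their probability vector $p$ does not depend on $\sigma$. List them as the rows of $[x^\sigma,H_0]$. The matrix $H_0\in\mathbb R^{T\times k}$ does not depend on $\sigma$ either.

We have $\mathbb E[x\mid g]=1-1/M+2kM$, a constant. Hence $\mathbb E\,bb^T$ is diagonal. Its diagonal entries are positive and distinct, because $\mathbb Ex^2>(2kM)^2>k^2\mathbb Eg_1^2$.

The vector $w=(1,\sigma_1,\sigma_2/2,\dots,\sigma_k/k)$ has $\|w\|<2$. Every atom satisfies $\langle w,b\rangle\ge1$ and $\|b\|\le\sqrt{20}\,kM^2$. After division by $5kM^2$, the distribution has margin $1/(10kM^2)\ge\sqrt2\gamma$, and so does every sufficiently small perturbation of its atoms. We suppress this common scale factor below.

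**Step 2: One wrong sign is costly.** Set $\kappa=\frac12(1-1/M)^2$. We claim that every unit vector $\psi$ satisfies

$$\sigma_j\psi_j\le0\text{ for some }j\ge1\quad\Longrightarrow\quad\Pr[\langle\psi,b\rangle<0]\ge\kappa. \tag{3}$$

On main atoms, $\langle\psi,b\rangle=\psi_0+\langle\zeta,g\rangle$, where $\zeta_l=l\psi_l-\sigma_l\psi_0$. If $\psi_0<0$, this is negative with probability at least $1/2$, by the symmetry of $g$.

If $\psi_0\ge0$, then $\zeta\ne0$ and $\max_l|\zeta_l|\ge|\zeta_j|\ge\psi_0$. Condition on all coordinates of $g$ except one at which $|\zeta_l|$ is largest. At most one of its $M$ values gives $|\langle\zeta,g\rangle|\le\psi_0$. By symmetry, $\Pr[\langle\zeta,g\rangle<-\psi_0]\ge\frac12(1-1/M)$. Multiplying by the mass of the main atoms proves (3).

There is $\eta>0$ such that (3) remains true after each atom is moved by at most $\eta$. Otherwise, take counterexamples with displacements tending to zero and pass to a convergent subsequence of the unit vectors. The limit satisfies the premise of (3). Its strictly negative logits remain negative far along the subsequence, which is a contradiction.

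**Step 3: Randomizing the atoms.** Write $D_q=\operatorname{diag}(q)$. Let $\mathcal O\subset\mathbb R^{T\times k}$ be a small closed ball around $H_0$. For $H\in\mathcal O$, project $x^\sigma$ onto the orthogonal complement of the columns of $H$, using the inner product given by $D_p$. Call the result $x^\sigma(H)$, and put $X=[x^\sigma(H),H]$. By Step 1, $x^\sigma(H_0)=x^\sigma$.

Draw $\sigma$ and $H\in\mathcal O$ uniformly, and use the distribution with mass $p_t$ on row $t$ of $X$. A sample is $B=ZX$, where $Z\in\{0,1\}^{n\times T}$ records the atoms drawn. The matrix $Z$ is independent of $(\sigma,H)$. Moreover $Z^TZ=nD_q$, where the empirical frequencies $q$ tend to $p$ in probability.

For $(H,q)$ near $(H_0,p)$, the matrix $X^TD_qX$ has simple positive eigenvalues. Its unit eigenvectors $v_0,\dots,v_k$ can be chosen smooth in $(H,q)$ and close to $e_0,\dots,e_k$. We take $\mathcal O$ and the neighborhood of $p$ so small that, in this eigenbasis, every row of $X$ is within $\eta$ of its base atom.

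Let $W\in\mathbb R^{(k+1)\times k}$ be obtained by applying Gram–Schmidt to the projections of $e_1,\dots,e_k$ onto $v_0^\perp$. Define

$$\Psi_{\sigma,q}(H)=XW\in\mathbb R^{T\times k}.$$

This map has two properties.

First, $\Psi=\Psi_{\sigma,q}(H)$ and $Z$ determine $k$ singular pairs of $B$. For $j\ge1$ we have $v_j=Wr_j$, where $r_j$ is the unit eigenvector of $\Psi^TD_q\Psi$ close to the $j$th coordinate vector. Thus

$$s_ju_j=Bv_j=Z\Psi r_j. \tag{4}$$

Second, the law of $\Psi$ almost forgets $\sigma$. At $q=p$, the construction gives $v_0=e_0$, so $\Psi_{\sigma,p}$ is the identity. By smoothness, $\Psi_{\sigma,q}$ tends to the identity in $C^1(\mathcal O)$ as $q\to p$. Since $\mathcal O$ is convex, the map is eventually injective. Its Jacobian determinant is $1+o(1)$, and its image lies in an $o(1)$-neighborhood of $\mathcal O$. By change of variables, the law of $\Psi_{\sigma,q}(H)$ tends in total variation to the uniform law on $\mathcal O$.

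**Step 4: Coupling.** Fix $\Pi$, the seed, and $Z$ with $q$ close to $p$. Take one uniform $H_\sigma\in\mathcal O$ for each $\sigma$, and couple each $\Psi_{\sigma,q}(H_\sigma)$ maximally [9] with a single uniform point of $\mathcal O$. All $2^k$ values then agree with probability $1-o(1)$.

On that event, by (4), the samples $B_\sigma$ share the pairs $(s_j,u_j)$ for $1\le j\le k$. Let $\psi^\sigma$ be the coordinate vector of $\vartheta(B_\sigma)$ in the eigenbasis belonging to $B_\sigma$. Then $s_j\psi^\sigma_j=u_j^TB_\sigma\vartheta(B_\sigma)$. Lemma 2 gives $\psi_j^\sigma\psi_j^{\sigma'}\ge0$ for all $j\ge1$ and all $\sigma,\sigma'$.

Hence at most one $\sigma$ has $\sigma_j\psi^\sigma_j>0$ for every $j\ge1$. Each of the others has error at least $\kappa$, by Step 2 if $\psi^\sigma\ne0$, and because of ties if $\psi^\sigma=0$. The average error of the induced classifier is therefore at least $(1-2^{-k})\kappa-o(1)$ as $n\to\infty$. The $o(1)$ term depends on neither the rule nor $m$. Averaging Lemma 1 over $(\sigma,H)$ completes the proof. ∎

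### B.4 Theorem 2: Square-Root Barrier

Set

$$R=\lfloor(108\gamma)^{-2}\rfloor,\qquad\nu=\frac nR,\qquad k=\lfloor\varepsilon\sqrt\nu\rfloor,\qquad p=\frac k{1000\nu},\qquad\Lambda=\frac{(1-p)\nu}k.$$

Thus $\nu=\Theta(\gamma^2n)$. We first choose the absolute constant $\varepsilon$ small, and then choose $C$ so that $k$ is large. Constants in $O(\cdot)$ do not depend on $\varepsilon$. We have $\Lambda\ge\sqrt\nu/(2\varepsilon)\ge k/(2\varepsilon^2)\ge8k$.

**Step 1: The random distribution.** The distribution is a uniform mixture of $R$ independently constructed blocks, placed in orthogonal copies of $\mathbb R^{k+2}$. The total dimension is $R(k+2)\le n$. Within a block, use the basis $e_0,e_1,\dots,e_k,e_*$, and draw independently:

- uniform signs $\sigma$ and $\eta_l,\eta'_l,h_l$ for $1\le l\le k$;
- a uniform point $(\beta,\omega)$ of $\mathcal B=\{\beta\in\mathbb R^{k+1}:\|\beta\|\le\varrho\}\times[1,2]$, where $\varrho=1/(40\sqrt k)$.

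For either value of $\sigma$, define $\xi^\sigma\in\mathbb R^{k+1}$ by $\xi_0^\sigma=0$ and $\xi_l^\sigma=4\eta_l+4\eta_l'\mathbf 1[h_l=\sigma]$. Put

$$N_\sigma=\big(I+\xi^\sigma(\xi^\sigma)^T\big)^{-1},\qquad\Omega=\begin{pmatrix}N_\sigma&\beta\\ \beta^T&\omega\end{pmatrix}.$$

Since $\beta^TN_\sigma^{-1}\beta\le\varrho^2(1+64k)\le1/4$, Cauchy–Schwarz gives

$$\tfrac12\operatorname{diag}(N_\sigma,1)\preceq\Omega\preceq3\operatorname{diag}(N_\sigma,1). \tag{5}$$

An example from the block is $b=\Omega^{-1/2}\varphi/18$. Its *pattern* $\varphi$ is one of the following, for $1\le l\le k$:

- a common pattern $9e_0\pm e_l$, each with probability $(1-p)/(2k)$;
- a rare pattern $-e_0+\eta_le_l+h_le_*$, each with probability $p/k$.

By (5), $\varphi^T\Omega^{-1}\varphi\le2(82+64)<18^2$, so $\|b\|\le1$.

The vector $w^\circ=e_0+\xi^\sigma+2\sigma e_*$ has inner product at least $1$ with every pattern. Common patterns give $9\pm\xi^\sigma_l\ge1$. Rare patterns give $1$ if $h_l=-\sigma$, and $1$ or $9$ if $h_l=\sigma$. By (5), $\|\Omega^{1/2}w^\circ\|^2\le18$. Concatenating these vectors over the blocks shows that the mixture has margin $1/(18\sqrt{18R})\ge\sqrt2\gamma$.

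By Lemma 1, it suffices to show that the induced classifier has expected error at least a constant times $\nu^{-1/2}$ on each block. Fix one block.

**Step 2: A typical sample.** Generate the sample by drawing *types*. A type records the block, whether the pattern is common or rare, the index $l$, and the choice of $\pm$ for a common pattern. Types are independent of all parameters above.

Let $F\in\mathbb R^{n\times(k+2)}$ contain the patterns from our block, with zero rows for examples from other blocks. Let $r_l$ count the occurrences of rare pattern $l$. Then

$$\Gamma=F^TF=\begin{pmatrix}G&g\\g^T&r\end{pmatrix},\qquad r=\sum_lr_l,\qquad g=\sum_lr_lh_l(\eta_le_l-e_0).$$

Let $G_c\preceq G$ be the contribution of the common patterns. Let $P$ be the orthogonal projection onto $\operatorname{span}(\xi^+,\xi^-)$. It kills $e_0$ and commutes with both $N_\pm$.

We claim that the following event $\mathcal G$ has probability at least $1/2$. It depends only on the types and on $\eta,\eta',h$.

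- (a) $1\le r\le k/10$, and each of $\xi^+,\xi^-$ vanishes at $k/5$ or more indices $l\ge1$.
- (b) $G_c\succeq\frac\Lambda2I$.
- (c) $\|P(G-\Lambda I)\|=O(\sqrt\Lambda)$.
- (d) $\|g\|=O(\sqrt k)$ and $\|Pg\|=O(1)$.

We show that each item fails with probability at most $1/8$.

For (a), $r$ is binomial with mean $k/1000$. Thus $\Pr[r=0]\le e^{-k/1000}$ and $\Pr[r>k/10]\le1/100$. For each $\sigma$, the coordinates $\xi_l^\sigma$ vanish independently with probability $1/4$, and $k$ is large.

For (b), $\mathbb EG_c=\Lambda\operatorname{diag}(81k,I_k)$. Independence of the examples gives $\mathbb E\|G_c-\mathbb EG_c\|_F^2\le82^2\nu=O(\varepsilon^2\Lambda^2)$. Apply Markov's inequality.

For (c), write $P(G-\Lambda I)=P(G_c-\mathbb EG_c)+P(G-G_c)$. Conditionally on the signs,

$$\mathbb E\|P(G_c-\mathbb EG_c)\|_F^2\le82\Lambda\sum_l\|Pe_l\|^2\le164\Lambda,$$

$$\mathbb E\|P(G-G_c)\|\le\sqrt2\sum_l\mathbb E[r_l]\,\|Pe_l\|=O(\sqrt k).$$

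Markov's inequality applies again.

For (d), condition on the types. Both $g$ and

$$\langle\xi^\sigma,g\rangle=4\sum_lr_lh_l\big(1+\eta_l\eta_l'\mathbf 1[h_l=\sigma]\big)$$

are sums of independent centered terms. Since $\mathbb Er_l^2\le1$, their second moments are $O(k)$. The Gram matrix of $\xi^+,\xi^-$, divided by $k$, converges in probability to $\left(\begin{smallmatrix}24&16\\16&24\end{smallmatrix}\right)$. When its smallest eigenvalue is at least $1$,

$$\|Pg\|^2\le\big(\langle\xi^+,g\rangle^2+\langle\xi^-,g\rangle^2\big)/k.$$

Markov's inequality now gives (d).

In Steps 3–5, fix an outcome in $\mathcal G$, the parameters of the other blocks, $\Pi$, and the seed. Only $(\sigma,\beta,\omega)$ remains random. By (a) and (b), $F$ has full column rank.

**Step 3: The weakest feature.** Our block contributes $F\Omega^{-1}F^T/18^2$ to $BB^T$, on rows disjoint from those of the other blocks. Its nonzero eigenpairs are $(\lambda/18^2,F\bar x)$, where $\Gamma\bar x=\lambda\Omega\bar x$.

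The Rayleigh quotient of this problem at $e_*$ is $r/\omega\le k$. On $e_*^\perp$ it is at least $\Lambda/2$, by (b) and $N_\sigma\preceq I$. By the Courant–Fischer theorem [8], the smallest eigenvalue $\lambda$ lies in $(0,k]$ and all others are at least $\Lambda/2$. Its eigenvector is not in $e_*^\perp$, so we normalize it as $\bar x=(x,1)$. The eigenvalue equation becomes

$$Gx+g=\lambda(N_\sigma x+\beta),\qquad g^Tx+r=\lambda(\beta^Tx+\omega). \tag{6}$$

The first equation gives

$$\|x\|\le\frac{\|g\|+k\varrho}{\Lambda/2-k}=O(\sqrt k/\Lambda)=O(\varepsilon^2/\sqrt k).$$

In particular, $\|x\|\le\varrho$ for small $\varepsilon$. Applying $P$ to the same equation gives

$$(\Lambda-k)\|Px\|\le\|P(G-\Lambda I)\|\,\|x\|+\|Pg\|+k\|P\beta\|=O(1)+k\|P\beta\|. \tag{7}$$

**Step 4: The weakest feature does not determine $\sigma$.** Let $\mu_\sigma$ be the law of $(\lambda,x)$ given $\sigma$. On $(0,2k)\times\mathbb R^{k+1}$, solving (6) for $(\beta,\omega)$ defines a smooth map $\Theta_\sigma$:

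$$\beta=(Gx+g)/\lambda-N_\sigma x,\qquad\omega=(g^Tx+r)/\lambda-\beta^Tx.$$

By Step 3, each point of $\mathcal B$ has exactly one preimage. Put $J_\sigma=G/\lambda-N_\sigma$. Differentiating, and using $g/\lambda-\beta=-J_\sigma x$, gives

$$d\beta=J_\sigma\,dx-\frac{Gx+g}{\lambda^2}\,d\lambda,\qquad d\omega+2x^Td\beta=-\frac{\bar x^T\Gamma\bar x}{\lambda^2}\,d\lambda.$$

Therefore $\mu_\sigma$ has density

$$\frac{\mathbf 1[\Theta_\sigma(\lambda,x)\in\mathcal B]}{\operatorname{vol}\mathcal B}\cdot\frac{\bar x^T\Gamma\bar x}{\lambda^2}\cdot\det J_\sigma.$$

Write $J_\sigma=(G/\lambda-I)+(I-N_\sigma)$. The first summand is at least $I$. The second is positive semidefinite, with rank and norm at most one. Hence $\det J_\sigma/\det(G/\lambda-I)\in[1,2]$. It follows that

$$\mu_-\ge\tfrac12\mu_+\quad\text{on}\quad\mathcal S=\Theta_+^{-1}(\mathcal B)\cap\Theta_-^{-1}(\mathcal B). \tag{8}$$

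We next show that $\mu_+(\mathcal S)\ge3/4$. Take $\sigma=+$ and consider the conditions

$$\|\beta\|^2\le\Big(1-\frac1{10k}\Big)\varrho^2,\qquad\|P\beta\|\le\frac1k,\qquad1.05\le\omega\le1.95.$$

The first has probability $(1-\frac1{10k})^{(k+1)/2}\ge0.9$. The second fails with probability at most $1/800$, since $\mathbb E\|P\beta\|^2\le2\varrho^2/k$. The third has probability $0.9$. All three therefore hold with probability at least $3/4$.

When they hold, (7) gives $\|Px\|=O(\varepsilon^2/k)$. The matrix $D=N_+-N_-$ satisfies $D=PDP$ and $\|D\|\le1$, and

$$\Theta_-(\lambda,x)=(\beta+Dx,\ \omega-x^TDx).$$

The change in $\omega$ is $O(\varepsilon^4/k^2)$. The increase in $\|\beta\|^2$ is at most $2\|P\beta\|\|Px\|+\|Px\|^2=O(\varepsilon^2/k^2)$. For small $\varepsilon$, this is below the available slack $\varrho^2/(10k)=1/(16000k^2)$. Thus $\Theta_-(\lambda,x)\in\mathcal B$, as required.

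**Step 5: Applying sign rigidity.** On our block, the induced classifier has logits $\langle\psi,\varphi\rangle$, where $\psi=\Omega^{-1/2}\vartheta_{\rm block}/18$. Call $\psi$ *sound* if

$$|\psi_l|<9\psi_0\quad(1\le l\le k)\qquad\text{and}\qquad\sigma\psi_*>\psi_0.$$

Let $u=F\bar x/\|F\bar x\|$. Then $u^TB\vartheta(B)$ is a positive multiple of $\bar x^T\Gamma\psi=\lambda\langle\Omega\bar x,\psi\rangle$.

The first $k+1$ coordinates of $\Omega\bar x$ have norm at most $2\varrho$, and its last coordinate is at least $1/2$. For sound $\psi$, the first $k+1$ coordinates of $\psi$ have norm at most $10\sqrt k\,\psi_0$. Hence

$$\sigma\langle\Omega\bar x,\psi\rangle\ge\tfrac12\sigma\psi_*-20\varrho\sqrt k\,\psi_0=\tfrac12(\sigma\psi_*-\psi_0)>0.$$

So soundness forces $u^TB\vartheta(B)$ to have sign $\sigma$.

For $(\lambda,x)\in\mathcal S$, compare the samples with parameters $(+,\Theta_+(\lambda,x))$ and $(-,\Theta_-(\lambda,x))$. They share $u$ and its singular value. Both Gram matrices preserve $E=\operatorname{col}(F)\cap u^\perp$, and they agree on $E^\perp$. By Step 3, their eigenvalues on $E$ exceed the eigenvalue of $u$.

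The second part of Lemma 2 shows that the two classifiers cannot both be sound. By (8), the probabilities of unsoundness under $\sigma=+$ and $\sigma=-$ sum to at least $\frac12\mu_+(\mathcal S)\ge3/8$.

**Step 6: Unsound classifiers make errors.** Remove the conditioning of Steps 3–5. Let $\mathcal U=\{l\ge1:\xi_l^\sigma=0,\ r_l=0\}$. On $\mathcal G$ we have $|\mathcal U|\ge k/10$. Therefore

$$\Pr\big[\psi\text{ is unsound and }|\mathcal U|\ge k/10\big]\ge\tfrac12\cdot\tfrac12\cdot\tfrac38=\tfrac3{32}. \tag{9}$$

Now condition on all variables drawn other than this block's $\eta,\eta'$. Condition also on $\xi^\sigma$ and on those $\eta_l$ with $r_l>0$. This determines the sample, $\psi$ and $\mathcal U$, and hence the event in (9). For $l\in\mathcal U$, we know that $h_l=\sigma$ and $\eta'_l=-\eta_l$, but $\eta_l$ is still uniform.

On the event in (9) there are two cases.

- Some $|\psi_l|\ge9\psi_0$. Then a common pattern has a nonpositive logit, so the error on the block is at least $(1-p)/(4k)$.
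- $\sigma\psi_*\le\psi_0$. For $l\in\mathcal U$, rare pattern $l$ has logit $(\sigma\psi_*-\psi_0)+\eta_l\psi_l$, so its conditional expected error is at least $1/2$. The expected error on the block is at least $p/20$.

Both bounds are at least an absolute constant times $\nu^{-1/2}$. Combining this with (9), averaging over the blocks, and applying Lemma 1 proves the theorem. ∎

### B.5 Theorem 3: Truncated Decoupling

**Step 1: Decoupling.** Let $s_i>s_j$. If $s_j^2\le\tau$, then $z_j=u_j^Tf=0$ both before and after $s_i$ is raised. Otherwise both features already belong to $E_\tau$. Raising $s_i$ then changes neither $E_\tau$ nor the unique minimizer $f$.

**Step 2: The training fit.** We may assume $\gamma^4n\ge64^2\log n$, since otherwise the error bound is trivial. Then $\tau\ge64\log n$.

Let $w$ witness the margin, and let $f^\circ$ be the projection of $Aw/\gamma$ onto $E_\tau$. Every entry of $Aw/\gamma$ is at least $1$. Also $\|Aw/\gamma-f^\circ\|^2\le\tau/\gamma^2$ and $\|f^\circ\|^2\le n/\gamma^2$. The minimum in (2) is therefore at most $2\tau/\gamma^2$. Consequently,

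$$\#\{t:f_t\le\tfrac12\}\le\frac{8\tau}{\gamma^2},\qquad\|\theta\|^2\le\frac{\|f\|^2}\tau\le\frac{2n}{\gamma^2\tau}. \tag{10}$$

**Step 3: The output is close to a fixed subspace.** We use the following form of the matrix Bernstein inequality [21, Thm. 7.7.1]. Let $X_t$ be independent centered symmetric matrices with $\|X_t\|\le L$ and $\sum_t\mathbb EX_t^2\preceq V$. For $\delta\ge\|V\|^{1/2}+L/3$,

$$\Pr\Big[\Big\|\sum_tX_t\Big\|\ge\delta\Big]\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\delta^2/2}{\|V\|+L\delta/3}\Big).$$

Put $\Sigma=n\,\mathbb E\,aa^T$ and $\widehat\Sigma=A^TA$, and take

$$X_t=(\Sigma+\tau I)^{-1/2}(a_ta_t^T-\Sigma/n)(\Sigma+\tau I)^{-1/2}.$$

We may use $L=1/\tau$, and $\sum_t\mathbb EX_t^2\preceq\tau^{-1}\Sigma(\Sigma+\tau I)^{-1}$. Obtain $V$ by raising the largest eigenvalue of this bound to $1/\tau$. Then $\operatorname{tr}V/\|V\|\le1+n/\tau\le2n$. With $\delta=4\sqrt{\log n/\tau}\le1/2$, the failure probability is at most $16n\cdot n^{-6}\le1/n$. Outside that event,

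$$(1-\delta)(\Sigma+\tau I)\preceq\widehat\Sigma+\tau I\preceq(1+\delta)(\Sigma+\tau I).$$

Thus $M=\tau(\Sigma+\tau I)^{-1}$ and $\widehat M=\tau(\widehat\Sigma+\tau I)^{-1}$ satisfy $\|M-\widehat M\|\le2\delta$.

Let $Q$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\tau/2$. Its kernel has dimension at most $2n/\tau$. Let $\widehat P$ project onto the eigenvectors of $\widehat\Sigma$ with eigenvalue greater than $\tau$. Then $M\succeq\frac23I$ on the range of $Q$, and $\widehat M\preceq\frac12I$ on the range of $\widehat P$. The identity

$$MQ\widehat P-Q\widehat P\widehat M=Q(M-\widehat M)\widehat P$$

gives $\frac16\|Q\widehat P\|\le2\delta$. Since $\theta=\widehat P\theta$, (10) yields

$$\|Q\theta\|^2\le144\,\delta^2\cdot\frac{2n}{\gamma^2\tau}=O(\gamma^{-4}). \tag{11}$$

**Step 4: Generalization.** Let $\ell(\theta')=\Pr[\langle\theta',a\rangle\le0]$, and let $\widehat\ell(\theta')$ be its empirical counterpart. For each fixed $\theta'$, we have $\mathbb E\exp(n\ell/2-n\widehat\ell)\le1$. Fix a prior $\pi$ independent of the sample. Markov's inequality and the variational formula for relative entropy show that, with probability at least $1-1/n$, every distribution $\rho$ satisfies

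$$\mathbb E_\rho\ell\le2\,\mathbb E_\rho\widehat\ell+\frac{2(\mathrm{KL}(\rho\|\pi)+\log n)}n. \tag{12}$$

Take $v=1/(8\log n)$, $\rho=\mathcal N(\theta,vI)$ and $\pi=\mathcal N(0,\,vQ+n(I-Q))$. By (10) and (11),

$$\mathrm{KL}(\rho\|\pi)\le\frac{\|Q\theta\|^2}{2v}+\frac{\|\theta\|^2}{2n}+\frac n\tau\log\frac nv=O\Big(\frac{\log n}{\gamma^4}+\frac{n\log n}\tau\Big).$$

A training logit above $1/2$ becomes nonpositive under $\rho$ with probability at most $e^{-1/(8v)}=1/n$. Hence $\mathbb E_\rho\widehat\ell\le8\tau/(\gamma^2n)+1/n$. By the symmetry of the Gaussian noise, $\operatorname{err}_{\mathcal D}(\theta)\le2\,\mathbb E_\rho\ell$.

Substituting into (12) and adding $2/n$ for the two exceptional events gives

$$\mathbb E\operatorname{err}_{\mathcal D}(\theta)=O\Big(\frac\tau{\gamma^2n}+\frac{\log n}\tau+\frac{\log n}{\gamma^4n}\Big).$$

With $\tau=\gamma\sqrt{n\log n}$, this is the stated bound. ∎
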